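\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Rad}{\mathfrak{R}}

\title{Generalization in Graph Neural Networks:\\ Tight Bounds on Every Graph via Saturated Diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Norm-based generalization bounds for graph neural networks multiply $N^{-1/2}$, where $N$ is the sample size, by a power of the maximum degree or of the spectral norm of the diffusion matrix. The spectral bound is known to be tight on the complete graph. We determine the correct dependence for every nonnegative diffusion matrix. It is given by a cascade: place the value $N^{-1/2}$ on each node, run a one-channel network with the largest permitted weights, and pool. For activations such as tanh and neuron-wise norm constraints, the output of the cascade \emph{equals} the worst-case Rademacher complexity, at every depth and width. For spectral and Frobenius constraints and any distribution of graphs, the cascade gives an upper bound on the generalization gap and a lower bound for all learning algorithms. The two differ by a factor that does not depend on the graphs. It follows that tanh networks with sum aggregation generalize uniformly over a family of graphs if and only if the neighborhood size of a random node is bounded in probability. On large power-law graphs, where spectral bounds diverge, we find the optimal exponent of $N$ at every depth. With degree exponent $5/2$, the rates for one, two and three diffusion layers are $N^{-1/2}$, $N^{-1/4}$ and $N^{-1/8}$, up to subpolynomial factors.
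\end{abstract}

\section{Introduction}

The number of examples needed to train a graph neural network (GNN) depends on the graphs it receives. Each layer adds up messages from neighbors, so a small change in the weights can grow as it travels through the graph. This amplification gives the network room to overfit. We ask which property of a graph determines how much room there is.

Consider a collection of large social networks. Most nodes have few neighbors, while a few hubs have very many. The maximum degree and the spectral norm of the adjacency matrix are set by the hubs, and both grow with the size of the graph. A bound based on either quantity therefore asks for more and more examples as the graphs grow. On the other hand, the hubs are a small fraction of the nodes, and a tanh unit cannot send a message larger than one. It is not clear whether the extra examples are needed.

Garg et al.~\cite{garg} and Liao et al.~\cite{liao} proved bounds in terms of the maximum degree. Ju, Li, Sharma and Zhang~\cite{ju} replaced the degree by the spectral norm of the diffusion matrix $P$. Their bound scales as $\|P\|^{L}/\sqrt N$ for $L$ diffusion layers and $N$ examples. They also showed that this scaling occurs on the complete graph with linear activations. On that graph the maximum degree, the average degree and the spectral norm coincide, so the example does not tell us which of them matters. It also leaves open the case of bounded activations.

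We show that the right quantity is a nonlinear function of the sample size. Take a tanh network whose layers have norm at most $s$, and a graph with $n$ nodes. Consider the recursion
\begin{equation}\label{eq:intro}
a^{(0)}=\frac{1}{\sqrt N}\one,\qquad a^{(t)}=\tanh\big(sPa^{(t-1)}\big),\qquad \text{output }\ \frac sn\,\one^\top a^{(L)}.
\end{equation}
This is a mean-field contagion started from a small seed, and we call it the \emph{cascade}. Its output determines the worst-case generalization gap. The spectral bound results from replacing tanh by its tangent at zero and then bounding $\one^\top P^L\one/n$ by $\|P\|^L$. Each of these steps can lose an unbounded factor.

\medskip
\noindent\textbf{Our Contribution.} We prove three results.
\begin{itemize}[leftmargin=15pt]
\item For the hypothesis class of \cite{ju} and every distribution of graphs, the cascade bounds the generalization gap from above (Theorem~\ref{thm:upper}). It also bounds the error of every learning algorithm from below, even with noiseless labels (Theorem~\ref{thm:lower}). The ratio of the two bounds does not depend on the graphs or on the spectral norms of the weights. For convolutional networks with Frobenius constraints, it does not depend on the width either.
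\item With neuron-wise constraints, the output of \eqref{eq:intro} is exactly the worst-case Rademacher complexity (Theorem~\ref{thm:exact}). This also gives the fat-shattering dimension exactly.
\item We characterize the families of graphs on which sum aggregation generalizes independently of graph size (Theorem~\ref{thm:tight}), and we compute the optimal exponents on power-law graphs (Theorem~\ref{thm:power}). For every power law with finite mean, sufficiently deep tanh networks learn at a polynomial rate slower than $N^{-1/2}$. ReLU networks of the same depth have no size-independent rate at all.
\end{itemize}
The graph distribution is fixed and arbitrary in these results. The worst case is taken over node features and labels.

\section{Related Work}

\textbf{Generalization Bounds:}
Neuron-wise $\ell_1$ constraints go back to Bartlett~\cite{bartlett98}. Layer-by-layer contraction is used in \cite{bm,nts}, and its exponential-moment form is due to Golowich et al.~\cite{grs}. Bounds with products of spectral norms were proved by covering \cite{bft} and by Gaussian perturbation \cite{nbs}. We use all of these tools in Lemma~\ref{lem:damped}. They treat an activation through its Lipschitz constant, and our main step is to choose that constant separately at each node and layer.

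\medskip
\noindent\textbf{Generalization in Graph Neural Networks:}
The closest work is \cite{ju}, together with \cite{garg,liao}. Later PAC-Bayesian analyses treat adversarial robustness \cite{sun,liang} and refine the graph factor through sensitivity matrices \cite{yi}. These are upper bounds of order $N^{-1/2}$. Other lines of work use the VC dimension \cite{morris}, or random graph models and graph limits \cite{maskey,levie,keriven}. Transductive bounds involving the graph spectrum appear in \cite{oono,martirosyan}. We are not aware of an earlier norm-based bound for nonlinear GNNs that is matched from below for each distribution of graphs.

\medskip
\noindent\textbf{Diffusion on Networks:}
Recursions like \eqref{eq:intro} are standard in epidemic modeling, where the spectral radius gives the epidemic threshold \cite{ly,wang}. Treating high-degree vertices separately is a familiar device for sparse random graphs \cite{feige}. Our calculation for power-law graphs uses the known growth mechanism of branching processes with infinite mean \cite{davies,hhz}.

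\medskip
\noindent\textbf{Approximation Theory:}
A function with a concave modulus of continuity can be approximated by a Lipschitz function, with an error read off from a tangent line. This is the basis of Korneichuk's method for exact constants \cite{korneichuk}. We apply it to every activation in the unrolled network.

\section{Tight Generalization Bounds for Every Graph}

We define the model and the cascade, state the upper bound and the exact formula, and compare them with earlier bounds. The lower bound comes last.

\subsection{Problem setup}

An example is a triple $(X,G,y)$. The graph $G$ has $n$ nodes, where $n$ may vary between examples. It determines nonnegative $n\times n$ diffusion matrices $P^{(1)},\dots,P^{(L)}$ and a probability vector $\pi$ on its nodes. The rows of the feature matrix $X\in\R^{n\times d_0}$ have Euclidean norm at most one.

\medskip
\noindent\textbf{Message-passing neural networks.}
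A network with $l=L+1$ layers and widths $d_1,\dots,d_L$, $d_l=1$, computes
\begin{equation}\label{eq:model}
H^{(0)}=X,\qquad H^{(t)}=\phi_t\big(XU^{(t)}+P^{(t)}H^{(t-1)}W^{(t)}\big),\qquad f(X,G)=\pi^\top H^{(L)}W^{(l)}.
\end{equation}
Mean pooling corresponds to $\pi=\one/n$. Prediction at the root $v$ of a rooted graph corresponds to $\pi=e_v$. Setting $U^{(t)}=0$ gives convolutional networks. The additional message nonlinearities of \cite{ju} are covered in Section~\ref{sec:ext}.

Call an activation \emph{sigmoidal} if it is odd, nondecreasing, $1$-Lipschitz, continuously differentiable, and concave on $[0,\infty)$. Examples are tanh, the centered sigmoid and the identity. Each $\phi_t$ is either sigmoidal or the ReLU.

Fix $s_t>0$, $u_t\ge0$ and $r_t\ge1$, with $r_l=1$. We study two classes.
\begin{itemize}[leftmargin=15pt]
\item The class $\cH_2$ is defined by $\|W^{(t)}\|\le s_t$, $\|W^{(t)}\|_F\le s_tr_t$, $\|U^{(t)}\|\le u_t$ and $\|U^{(t)}\|_F\le u_tr_t$. For $u_t=s_t$ these are the constraints of \cite{ju}. For $r_t=1$ they are Frobenius constraints.
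\item In the class $\cH_1$, the columns of $W^{(1)}$ and $U^{(t)}$ have Euclidean norm at most $s_1$ and $u_t$, respectively. For $t\ge2$, the columns of $W^{(t)}$ have $\ell_1$ norm at most $s_t$.
\end{itemize}

\noindent\textbf{Notations.}
We write $\|\cdot\|$ for the Euclidean and spectral norms. A loss $\ell(\cdot,y)$ is $1$-Lipschitz with values in $[0,1]$. Let $\cL(f)$ be the expected loss under a distribution $\cD$, and let $\hat\cL(f)$ be the average loss on $N$ independent examples. For a distribution $\mu$ of graphs and a class $\cH$, define
\[
\cG_N(\mu)=\sup\ \E\sup_{f\in\cH}\big(\cL(f)-\hat\cL(f)\big).
\]
The outer supremum is over the feature dimension $d_0$, the loss, and all $\cD$ whose graph marginal is $\mu$. For $T\subset\R^N$, let $\Rad(T)=\frac1N\E\sup_{x\in T}\sum_i\xi_ix_i$, where the $\xi_i$ are independent uniform signs.

\subsection{Main results}

Start with a single linear neuron whose weight vector has norm one. On $N$ orthogonal inputs, it can produce any sign pattern with amplitude $N^{-1/2}$. The rest of the network then amplifies this pattern until its activations saturate. A layer of $\cH_2$ can delay saturation by spreading the signal over $d_t$ channels, whereas a layer of $\cH_1$ gains nothing from its width. Accordingly, put $\omega_t=\sqrt{d_t}$ for $\cH_2$ and $\omega_t=1$ for $\cH_1$. The \emph{cascade} with seed $z\ge0$ is
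\begin{equation}\label{eq:cascade}
a^{(0)}=z\one,\qquad a^{(t)}=\omega_t\,\phi_t\Big(\frac{u_tz\one+s_tP^{(t)}a^{(t-1)}}{\omega_t}\Big),\qquad \Phi_G(z)=s_l\,\pi^\top a^{(L)}.
\end{equation}
On $[0,\infty)$, the function $\Phi_G$ is nondecreasing, concave and continuously differentiable, and $\Phi_G(0)=0$. Evaluating it takes $L$ matrix--vector products.

The loss is at most one, and so is any seed that the weights can produce. Moreover, the weights can give different seeds to different graphs. We therefore define
\begin{equation}\label{eq:Lambda}
\bar\Phi_G(z)=\min\{1,\Phi_G(z),\Phi_G(1)\},\qquad
\Lambda_\mu(\epsilon)=\sup\Big\{\E_{\mu}\bar\Phi_G(z(G)):\ z(\cdot)\ge0,\ \E_\mu z(G)^2\le\epsilon^2\Big\}.
\end{equation}
For a single graph, $\Lambda_\mu=\bar\Phi_G$. By concavity, $\Lambda_\mu(K\epsilon)\le K\Lambda_\mu(\epsilon)$ for $K\ge1$.

\begin{theorem}\label{thm:upper}
There is an absolute constant $C\ge2$ with the following property. Consider one of these cases:
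\begin{enumerate}[label=(\alph*)]
\item the class $\cH_2$, with $K=C\big(\sum_{t=1}^l(d_tr_t^2)^{1/3}\big)^{3/2}\log(2N)$;
\item the class $\cH_2$ with all $r_t=1$ and $u_t=0$, with $K=C\sqrt{l\log(lN)}$;
\item the class $\cH_1$ with sigmoidal activations and all $u_t=0$, with $K=1$.
\end{enumerate}
Then every distribution $\mu$ of graphs satisfies
\[
\cG_N(\mu)\le4\Lambda_\mu\big(K/\sqrt N\big).
\]
Moreover, let $\hat\mu$ be the empirical distribution of the training graphs. With probability at least $1-\delta$, every $f$ in the class satisfies
\[
\cL(f)\le\hat\cL(f)+4\Lambda_{\hat\mu}\big(K/\sqrt N\big)+3\sqrt{\frac{\log(2/\delta)}{2N}}.
\]
\end{theorem}

For the neuron-wise class, the Rademacher complexity can be computed exactly.

\begin{theorem}\label{thm:exact}
Consider $\cH_1$ with sigmoidal activations, arbitrary widths and $d_0\ge N$. Let $G_1,\dots,G_N$ be graphs. Suppose that all $u_t$ are zero, or that all $G_i$ are equal. Then
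\[
\max_{X_1,\dots,X_N}\Rad\big(\{(f(X_i,G_i))_{i\le N}:f\in\cH_1\}\big)
=\max_{z\in\R_+^N,\ \|z\|\le1}\ \frac1N\sum_{i=1}^N\Phi_{G_i}(z_i).
\]
If all $G_i$ equal $G$, both sides equal $\Phi_G(N^{-1/2})$. In that case, some $N$ feature matrices are shattered with margin $\gamma$ if and only if $\Phi_G(N^{-1/2})\ge\gamma$.
\end{theorem}

\subsection{Comparison with prior art}

Take $P^{(t)}=P$ and mean pooling. Concavity gives $\Phi_G(z)\le z\Phi_G'(0)$. If $u_t=s_t\ge1$, then $\Phi_G'(0)\le l\max\{1,\|P\|\}^L\prod_ts_t$. Thus case (a) implies the bound
\[
O\Big(l^{3/2}\log(2N)\,\frac{\max_G\max\{1,\|P\|\}^L\prod_ts_t}{\sqrt N}\sum_t\sqrt{d_t}\,r_t\Big).
\]
Up to the logarithm, this is the leading term obtained in \cite{ju}.

Table~\ref{tab:compare} compares the bounds for sum aggregation. Here $A$ is the adjacency matrix, $\Delta$ is the maximum degree, and $w_L(v)=(A^L\one)_v$ counts the walks of length $L$ from $v$. For example, let $G$ be the disjoint union of a long cycle and a clique on $k\ge3$ nodes. The spectral expression is $(k-1)^L/\sqrt N$, while the expression for tanh is at most $2^L/\sqrt N+k/n$.

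\begin{table}[t]
\centering
\caption{Dependence of the generalization gap on a graph, for $P^{(t)}=A$, $u_t=0$ and mean pooling. Logarithms and factors depending only on the architecture and norm bounds are omitted. The last two rows follow from Fact~\ref{fact:walks}.}\label{tab:compare}
\medskip
\begin{tabular}{lll}
\toprule
 & Upper bound & Matching lower bound\\
\midrule
Liao et al.~\cite{liao} & $\Delta^L/\sqrt N$ & --\\
Ju et al.~\cite{ju} & $\|A\|^L/\sqrt N$ & complete graph, linear activations\\
This paper, ReLU & $\min\{1,\frac1n\sum_vw_L(v)/\sqrt N\}$ & every graph, every algorithm\\[2pt]
This paper, tanh & $\frac1n\sum_v\min\{1,w_L(v)/\sqrt N\}$ & every graph, every algorithm\\
\bottomrule
\end{tabular}
\end{table}

The spectral norm does have an exact role. It decides whether a bound can hold uniformly in the depth.

\begin{corollary}\label{cor:threshold}
Consider $\cH_1$ on a single graph, with tanh, mean pooling, symmetric $P^{(t)}=P$, $u_t=0$, $s_1=\dots=s_L=s$ and $s_l=1$. If $s\|P\|\le1$, the worst-case Rademacher complexity is at most $N^{-1/2}$ at every depth. If $s\|P\|>1$, its lower limit as $L\to\infty$ is at least a positive constant that does not depend on $N$.
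\end{corollary}

\subsection{A matching lower bound}

The next result applies to every learning algorithm. The algorithm may be randomized, may know $\mu$, and may return a predictor outside the class.

\begin{theorem}\label{thm:lower}
Let $\cH$ be $\cH_1$ or $\cH_2$, let $d_0\ge3N$, and let $\ell(\hat y,y)=\min\{1,|\hat y-y|\}$. For every $\mu$ and every algorithm that maps $N$ examples to a predictor $\hat f$,
\[
\sup_{\cD}\ \E\,\cL(\hat f)\ \ge\ \frac1{20}\Lambda_\mu\big(1/\sqrt N\big).
\]
The supremum is over distributions with graph marginal $\mu$ in which $y=f^*(X,G)$ for some $f^*\in\cH$.
\end{theorem}

On such a distribution, empirical risk minimization has zero training loss. Its expected error is therefore at most $\cG_N(\mu)$. In each case of Theorem~\ref{thm:upper} we obtain
\begin{equation}\label{eq:sandwich}
\frac1{20}\Lambda_\mu\big(1/\sqrt N\big)\ \le\ \cG_N(\mu)\ \le\ 4K\,\Lambda_\mu\big(1/\sqrt N\big),
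\end{equation}
and the minimax error in Theorem~\ref{thm:lower} lies in the same range.

\begin{remark}
In case (c), the two sides of \eqref{eq:sandwich} differ by an absolute constant. In case (b), they differ by $O(\sqrt{l\log(lN)})$. In case (a), the ratio also involves the widths and the ratios $r_t$, and we do not claim that this dependence is optimal.
\end{remark}

\section{Proof Techniques and Extensions}

The idea is visible for one sigmoidal activation $\phi$. Fix $x\ge0$, and let $y\mapsto\gamma+\lambda y$ be the tangent to $\phi$ at $x$. Define the \emph{damped activation}
\begin{equation}\label{eq:damp}
\tilde\phi(y)=\begin{cases}\lambda y,&|y|\le x,\\ \phi(y)-\gamma\,\mathrm{sign}(y),&|y|>x.\end{cases}
\end{equation}
It is sigmoidal and $\lambda$-Lipschitz. It is within $\gamma$ of $\phi$, because $\phi(y)-\lambda y$ rises from $0$ to $\gamma$ on $[0,x]$. For a bounded set $T\subset\R^N$, the contraction inequality gives $\Rad(\phi\circ T)\le\gamma+\lambda\Rad(T)$. Choosing $x=\Rad(T)$, we obtain
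\begin{equation}\label{eq:concave}
\Rad(\phi\circ T)\le\phi\big(\Rad(T)\big).
\end{equation}
So Rademacher complexity passes through an activation in the same way as a signal does. When the graph varies between examples, each example needs its own tangents. The proof then has two parts.

\medskip
\noindent\textbf{Part I:} \emph{Damping the network along the cascade.}
Given $G$ and a seed $z$, run \eqref{eq:cascade}. At each node and layer, apply \eqref{eq:damp} with $x$ equal to the argument of $\phi_t$ in the cascade. Leave ReLU units unchanged. This turns each network $f$ into a damped network $\tilde f$ with the same weights. The damping does not depend on the weights or the features.

\begin{lemma}\label{lem:split}
For every $f$ in the class and every $X$,
\[
|f(X,G)-\tilde f(X,G)|\le\Phi_G(z)-z\Phi_G'(z)\qquad\text{and}\qquad|\tilde f(X,G)|\le\Phi_G'(z).
\]
Taking $z=1$ gives $|f(X,G)|\le\Phi_G(1)$.
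\end{lemma}

\paragraph{Proof Sketch.} The error made at one unit passes through later layers with their damped slopes. Hence the tangents at the units compose to the tangent of $\Phi_G$ at $z$. Its intercept bounds the error, and its slope bounds the damped network. See Appendix~\ref{app:split}.

\medskip
\noindent\textbf{Part II:} \emph{The complexity of the damped network.}

\begin{lemma}\label{lem:damped}
Fix at most $N$ inputs $(X_i,G_i)$ with seeds $z_i$, and put $m_i=\Phi_{G_i}'(z_i)$. In each case of Theorem~\ref{thm:upper},
\[
\E\sup_f\sum_i\xi_i\tilde f(X_i,G_i)\le K\Big(\sum_im_i^2\Big)^{1/2}.
\]
\end{lemma}

\paragraph{Proof Sketch.} In case (a), we add Gaussian noise to the weights and follow its effect node by node. In cases (b) and (c), convexity reduces each layer to one node per graph, and we remove the layer by contraction. See Appendix~\ref{app:damped}. The two lemmas bound the complexity by a sum of intercepts plus the norm of the slopes. Minimizing this bound over the seeds is dual to the maximization in \eqref{eq:Lambda}.

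\begin{remark}
The analysis of \cite{ju} measures sensitivity by the trace of the loss Hessian. Consider the extremal tanh networks $f_\zeta$ of Fact~\ref{fact:extremal}, with a smooth loss. At $\zeta=0$, the trace of the Hessian in $\zeta$ is $\ell''(0,y)\Phi_G'(0)^2$. Thus the Hessian records the slope of the cascade at zero. The gap is governed by its value at $N^{-1/2}$, and the two diverge once many units saturate.
\end{remark}

\subsection{Extensions}\label{sec:ext}

\textbf{Fine-tuning and message nonlinearities.}
Case (a) remains valid when the Frobenius constraints bound the distance to fixed pretrained weights. One centers the Gaussian prior in Appendix~\ref{app:damped} at those weights. Frozen matrices are not perturbed and count as $r_t=0$.

A layer $\phi_t(XU^{(t)}+\rho_t(P\psi_t(H^{(t-1)}))W^{(t)})$ of \cite{ju} consists of three layers of the form \eqref{eq:model}. Two of them have the frozen weights $W=I$ and $U=0$. Fact~\ref{fact:extremal} is unaffected by such layers, provided that the first layer is trainable. Hence Theorems~\ref{thm:upper}(a) and~\ref{thm:lower} cover this model when $\rho_1,\psi_1$ are the identity and the other maps are sigmoidal or ReLU.

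\medskip
\noindent\textbf{Low-dimensional features.}
Theorem~\ref{thm:lower} uses a feature dimension of order $N$. For smaller dimensions, the cascade still determines the gap, with the seed $d_0^{-1/2}$.

\begin{proposition}\label{prop:lowdim}
Consider $\cH_2$ on a single graph $G$, and fix $d_0\le N$ in the definition of $\cG_N$. Let $p$ be the number of weights, and let $M$ be the value of $\Phi_G(1)$ with all activations replaced by the identity. Put $Q=\sqrt{d_0/N}\;\bar\Phi_G(d_0^{-1/2})$. With $K$ as in case (a),
\[
\frac Q8\le\cG_N\le2\Big(K+\sqrt{2(p/d_0)\log\big(3lN(1+M)\big)}\Big)Q+\frac4N.
\]
\end{proposition}
The ratio $p/d_0$ is bounded in terms of the depth and the hidden widths.

\section{Learning Rates on Large Sparse Graphs}\label{sec:sparse}

In this section the graphs are simple and undirected, $P^{(t)}=A$ and $u_t=0$. The class is $\cH_2$ with fixed depth, widths and norm bounds. The statements for tanh also hold for $\cH_1$. We first ask when one sample size suffices for a whole family of graphs. Let $B_L(v)$ be the set of nodes within distance $L$ of $v$.

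\begin{theorem}\label{thm:tight}
Let $\mathcal F$ be a family of graph distributions. For tanh networks, $\sup_{\mu\in\mathcal F}\cG_N(\mu)\to0$ as $N\to\infty$ if and only if
\[
\lim_{T\to\infty}\ \sup_{\mu\in\mathcal F}\ \Pr_{G\sim\mu,\,v\sim\pi}\big(|B_L(v)|>T\big)=0.
\]
For ReLU networks, the same holds with $|B_L(v)|$ replaced by the average $\sum_v\pi_vw_L(v)$.
\end{theorem}

The condition for tanh holds for all $L$ exactly when the family is relatively compact in the Benjamini--Schramm topology \cite{bs,hofstad}. Neither the degrees nor the spectral norms need to be bounded.

We now compute the rates for power laws. Let $D$ be a degree distribution with $\Pr(D\ge k)\asymp k^{1-\beta}$ for $k\ge1$, where $\beta>2$. Consider the random tree whose root has $D$ children and whose other nodes independently have $D^*$ children, where $\Pr(D^*=k-1)=k\Pr(D=k)/\E D$. Let $G_n$ be random graphs on $n$ nodes that converge locally in probability to this tree. This means that the frequency of each rooted neighborhood in $G_n$ converges in probability to its probability in the tree. The erased configuration model is an example \cite[Chapter 4]{hofstad}. Define
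\begin{equation}\label{eq:alpha}
\nu_0=\beta-1,\qquad \nu_j=\min\{\beta-2,(\beta-2)^j\}\ \ (j\ge1),\qquad
\alpha_L=\min_{0\le j<L}\frac{\nu_j}{\lceil(L-j)/2\rceil}.
\end{equation}

\begin{theorem}\label{thm:power}
Let $\mu_n$ be the law of $G_n$. For tanh networks, both $\liminf_n\cG_N(\mu_n)$ and $\limsup_n\cG_N(\mu_n)$ equal
\[
\begin{cases}
N^{-\min\{1/2,\ \alpha_L/2\}+o(1)}&\text{with mean pooling,}\\
N^{-\min\{1/2,\ \alpha_L/(2+\alpha_L)\}+o(1)}&\text{with prediction at a uniformly random root,}
\end{cases}
\]
as $N\to\infty$. For ReLU networks with mean pooling and $\alpha_L<1$, we have $\liminf_n\cG_N(\mu_n)\ge1/20$ for every $N$. The same statements hold for the minimax error in Theorem~\ref{thm:lower}.
\end{theorem}

Table~\ref{tab:rates} lists some values. For $\beta\ge3$, the exponent decays like $1/L$, because walks can return to a hub many times. For $\beta<3$, it decays exponentially in $L$, because a hub is typically adjacent to a much larger hub.

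\begin{table}[h]
\centering
\caption{The exponent $e$ in the optimal rate $N^{-e+o(1)}$ for tanh networks on power-law graphs.}\label{tab:rates}
\medskip
\begin{tabular}{lcccc}
\toprule
 & $L=1$ & $L=2$ & $L=3$ & $L=4$\\
\midrule
$\beta=5/2$, mean pooling & $1/2$ & $1/4$ & $1/8$ & $1/16$\\
$\beta=5/2$, root prediction & $3/7$ & $1/5$ & $1/9$ & $1/17$\\
$\beta=3$, mean pooling & $1/2$ & $1/2$ & $1/2$ & $1/4$\\
$\beta=3$, root prediction & $1/2$ & $1/3$ & $1/3$ & $1/5$\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}
Suppose that $r_t=1$ and all hidden widths equal $h$. The cascade is then $\sqrt h\,\Phi_G(z/\sqrt h)$, where $\Phi_G$ is the cascade of width one. For $\alpha_L<1$ and mean pooling, case (b) and the proof of Theorem~\ref{thm:power} give the limiting gap $\min\{1,h^{(1-\alpha_L)/2}N^{-\alpha_L/2}\}$, up to a factor $(hN)^{o(1)}$. Frobenius constraints make the sample complexity of fully connected ReLU networks independent of the width \cite{nts,grs}. For tanh networks on these graphs, a polynomial dependence on the width is unavoidable.
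\end{remark}

\section{Conclusion}

The worst-case generalization gap of a message-passing network is governed by one scalar diffusion, started at $N^{-1/2}$ and passed through the network's own activations. This description is exact for the Rademacher complexity of the neuron-wise class. For spectral and Frobenius constraints, it is tight up to factors that do not depend on the graph. Earlier degree and spectral bounds estimate its slope at zero.

Our arguments for tightness need fixed nonnegative diffusion matrices. Finding the corresponding formula for signed filters or for attention remains open. Our lower bound also gives all nodes of a graph the same features. It would be useful to know how much the rates improve when features at distant nodes are weakly dependent.

\appendix
\noindent\textbf{Organization.}
Appendices~\ref{app:split} and~\ref{app:damped} prove the two lemmas. Appendices~\ref{app:upper}--\ref{app:lower} prove the results of Section 3. Appendix~\ref{app:lowdim} treats low-dimensional features, and Appendix~\ref{app:sparse} treats sparse graphs.

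\section{Proofs}

We use the following standard results.

\begin{fact}\label{fact:standard}
Let $T\subset\R^N$ lie in the ball of radius $R$ about the origin.
\begin{enumerate}[label=(\roman*)]
\item \emph{Contraction} \cite[Theorem 4.12 and (4.20)]{lt}. If the $\psi_i$ are $1$-Lipschitz and vanish at zero, and $F$ is convex and increasing, then $\E F(\sup_{x\in T}\sum_i\xi_i\psi_i(x_i))\le\E F(\sup_{x\in T}\sum_i\xi_ix_i)$. For $F(x)=x$, the values $\psi_i(0)$ may be arbitrary.
\item \emph{Chaining} (see \cite[Lemma A.5]{bft}). Let $\mathcal N(T,\epsilon)$ be the Euclidean covering number. For $0<\alpha\le R$, the quantity $N\Rad(T)$ is at most an absolute constant times $\alpha\sqrt N+\int_\alpha^R\sqrt{\log\mathcal N(T,\epsilon)}\,d\epsilon$.
\item \emph{Finite sets} \cite[Theorem 3.7]{mohri}. If $T$ is finite, then $N\Rad(T)\le R\sqrt{2\log|T|}$.
\item \emph{Symmetrization} \cite[Theorem 3.3 and its proof]{mohri}. Let $T$ be the set of loss vectors on the sample. Then $\E\sup_f(\cL-\hat\cL)\le2\E\Rad(T)$. With probability at least $1-\delta$, also $\sup_f(\cL-\hat\cL)\le2\Rad(T)+3\sqrt{\log(2/\delta)/(2N)}$.
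\end{enumerate}
\end{fact}

All lower bounds use one family of networks. Let $o_t=\one/\sqrt{d_t}\in\R^{d_t}$ for $\cH_2$, and let $o_t=e_1$ for $\cH_1$. For $\zeta\in\R^{d_0}$ with $\|\zeta\|\le1$, define $f_\zeta$ by
\[
W^{(1)}=s_1\zeta o_1^\top,\qquad W^{(t)}=s_to_{t-1}o_t^\top\ \ (2\le t\le L),\qquad W^{(l)}=s_lo_L,\qquad U^{(t)}=u_t\zeta o_t^\top.
\]

\begin{fact}\label{fact:extremal}
The network $f_\zeta$ belongs to the class. If $\zeta_j\ge0$, then $f_\zeta(\one e_j^\top,G)=\Phi_G(\zeta_j)$. If all activations are sigmoidal, then $f_\zeta(\one e_j^\top,G)=\mathrm{sign}(\zeta_j)\Phi_G(|\zeta_j|)$ for every $\zeta_j$.
\end{fact}
\begin{proof}
The norm constraints are immediate. For $x\in\R^n$ we have $\phi_t(xo_t^\top)=\omega_t\phi_t(x/\omega_t)o_t^\top$. By induction, $H^{(t)}=a^{(t)}o_t^\top$ for $t\ge1$, where $a^{(t)}$ is the cascade with seed $\zeta_j$. The last claim follows from oddness.
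\end{proof}

\subsection{Proof of the damping lemma (Lemma~\ref{lem:split})}\label{app:split}

Let $\lambda^{(t)}_v$ and $\gamma^{(t)}_v$ be the slope and intercept used at node $v$ in layer $t$. For a ReLU unit they are $1$ and $0$. Write $\odot$ for the entrywise product. Put $m^{(0)}=\one$, $b^{(0)}=0$ and
\begin{equation}\label{eq:mb}
m^{(t)}=\lambda^{(t)}\odot\big(u_t\one+s_tP^{(t)}m^{(t-1)}\big),\qquad
b^{(t)}=\omega_t\gamma^{(t)}+\lambda^{(t)}\odot s_tP^{(t)}b^{(t-1)}.
\end{equation}
By the chain rule, $m^{(t)}$ is the derivative of $a^{(t)}$ in $z$. Each tangent agrees with its activation at the point used by the cascade, so induction gives $a^{(t)}=b^{(t)}+zm^{(t)}$. Therefore
\[
s_l\pi^\top m^{(L)}=\Phi_G'(z),\qquad s_l\pi^\top b^{(L)}=\Phi_G(z)-z\Phi_G'(z).
\]
Let $\tilde H^{(t)}$ be the embeddings of the damped network. Let $|\cdot|$ denote the Euclidean norm of a row, except in the hidden layers of $\cH_1$, where it denotes the maximum norm. In both classes, $|xW^{(t)}|\le s_t|x|$ and $|xU^{(t)}|\le u_t|x|$. We claim that
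\begin{equation}\label{eq:rows}
|\tilde H^{(t)}_v|\le m^{(t)}_v,\qquad|H^{(t)}_v-\tilde H^{(t)}_v|\le b^{(t)}_v.
\end{equation}
This holds for $t=0$. Let $Z_v$ and $\tilde Z_v$ be the pre-activations of the two networks in layer $t$. By induction,
\[
|\tilde Z_v|\le u_t+s_t(P^{(t)}m^{(t-1)})_v,\qquad |Z_v-\tilde Z_v|\le s_t(P^{(t)}b^{(t-1)})_v.
\]
The damped activation $\tilde\phi$ is $\lambda^{(t)}_v$-Lipschitz and vanishes at zero, which gives the first claim. The second follows from
\[
|\phi_t(Z_v)-\tilde\phi(\tilde Z_v)|\le|\phi_t(Z_v)-\tilde\phi(Z_v)|+|\tilde\phi(Z_v)-\tilde\phi(\tilde Z_v)|\le\omega_t\gamma^{(t)}_v+\lambda^{(t)}_v|Z_v-\tilde Z_v|.
\]
Applying the readout to \eqref{eq:rows} proves the lemma. \qed

\subsection{Proof of the bound for damped networks (Lemma~\ref{lem:damped})}\label{app:damped}

Since $K$ is nondecreasing in $N$, we may assume that there are exactly $N$ inputs. Write $m=(m_1,\dots,m_N)$, and let $m^{(t)}_i$ be the vector \eqref{eq:mb} for input $i$. If $m=0$, all outputs vanish. So assume $m\ne0$.

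\paragraph{Case (a).}
For any collection $\Theta$ of weights, let $Y(\Theta)\in\R^N$ be the vector of damped outputs. For $\Theta$ in the class, $\|Y(\Theta)\|\le\|m\|$ by Lemma~\ref{lem:split}. Put $\kappa_t=(d_tr_t^2)^{1/3}$ and $K_0=(\sum_t\kappa_t)^{3/2}$. For $\eta\in(0,1]$, let $\eta_t=\eta\kappa_t/\sum_j\kappa_j$.

Fix $\Theta$ in the class. Add independent centered Gaussian noise to every weight, with variance $s_t^2\eta_t^2/d_t$ in $W^{(t)}$ and $u_t^2\eta_t^2/d_t$ in $U^{(t)}$. Matrices $U^{(t)}$ with $u_t=0$ are omitted. Let $\hat\Theta$ be the result and $Q_\Theta$ its law. Then
\begin{equation}\label{eq:kl}
\mathrm{KL}(Q_\Theta\|Q_0)\le\sum_t\frac{d_tr_t^2}{\eta_t^2}=\frac{K_0^2}{\eta^2}.
\end{equation}

Let $\hat H^{(t)}$ be the damped embeddings under $\hat\Theta$, and let $\delta_t=\prod_{j\le t}(1+\eta_j)-1$. We claim that on each input,
\[
\big(\E\|\hat H^{(t)}_v-\tilde H^{(t)}_v\|^2\big)^{1/2}\le\delta_tm^{(t)}_v.
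\]
This holds for $t=0$. Let $E_U,E_W$ be the noise matrices of layer $t$. The pre-activation at $v$ changes by
\[
X_vE_U+(P^{(t)}\hat H^{(t-1)})_vE_W+\big(P^{(t)}(\hat H^{(t-1)}-\tilde H^{(t-1)})\big)_vW^{(t)}.
\]
The matrix $E_W$ is independent of $\hat H^{(t-1)}$, and $\E\|xE_W\|^2=s_t^2\eta_t^2\|x\|^2$ for fixed $x$. By \eqref{eq:rows} and induction, the root mean square of the change is at most
\[
u_t\eta_t+s_t\big(\eta_t(1+\delta_{t-1})+\delta_{t-1}\big)(P^{(t)}m^{(t-1)})_v\le\delta_t\big(u_t+s_t(P^{(t)}m^{(t-1)})_v\big).
\]
Multiplying by $\lambda^{(t)}_v$ proves the claim. The same step applies to the readout. Since $\delta_l\le e^\eta-1\le2\eta$, Markov's inequality gives
\[
\Pr\big(\|Y(\hat\Theta)-Y(\Theta)\|\le3\eta\|m\|\big)\ge\tfrac12.
\]

Now let $\Theta_1,\dots,\Theta_J$ lie in the class, with outputs at pairwise distance more than $6\eta\|m\|$. The sets $\Omega_j=\{\Theta:\|Y(\Theta)-Y(\Theta_j)\|\le3\eta\|m\|\}$ are disjoint, so $Q_0(\Omega_j)\le1/J$ for some $j$. By data processing,
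\[
\mathrm{KL}(Q_{\Theta_j}\|Q_0)\ge Q_{\Theta_j}(\Omega_j)\log\frac1{Q_0(\Omega_j)}-\log2\ge\tfrac12\log J-\log2.
\]
Together with \eqref{eq:kl}, this gives $\log J\le4K_0^2/\eta^2$. Hence the set $T$ of output vectors satisfies $\log\mathcal N(T,\epsilon)\le144K_0^2\|m\|^2/\epsilon^2$ for $\epsilon\le\|m\|$. Fact~\ref{fact:standard}(ii) with $\alpha=\|m\|/\sqrt N$ finishes this case.

\paragraph{A reduction for cases (b) and (c).}
Let $\cS_t$ be the set of tuples $h=(\tilde H^{(t)}_ie)_{i\le N}$, where the weights range over the class and $e$ ranges over a unit ball. This ball is the $\ell_1$ ball in case (c) with $t\ge1$, and the Euclidean ball otherwise. The set $\cS_t$ is symmetric, and $|h_{i,v}|\le m^{(t)}_{i,v}$ by \eqref{eq:rows}. For a convex increasing function $F$, define
\[
\Gamma_t=\sup_{c}\ \E F\Big(\sup_{h\in\cS_t}\sum_i\xi_i\,c_i^\top h_i\Big).
\]
Here $c=(c_i)$ ranges over nonnegative vectors with $c_i^\top m^{(t)}_i\le m_i$ for every $i$. The choice $c_i=s_l\pi_i$ shows that
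\[
\E F\Big(\sup_f\sum_i\xi_i\tilde f(X_i,G_i)\Big)\le\Gamma_L.
\]
For $t=0$, the inner supremum is $\|\sum_i\xi_iX_i^\top c_i\|$, and $\|X_i^\top c_i\|\le m_i$.

Let $t\ge1$. Nodes with $m^{(t)}_{i,v}=0$ contribute nothing and can be discarded. The feasible set for $c$ is then a product of simplices, and the objective is convex in $c$. So the supremum is attained at a vertex. At a vertex, each $c_i$ is zero or equals $(m_i/m^{(t)}_{i,v_i})e_{v_i}$ for some node $v_i$. Omit the indices with $c_i=0$. For the others, put
\[
R_i=s_t(P^{(t)}_im^{(t-1)}_i)_{v_i},\qquad y_i(h)=s_t(P^{(t)}_ih_i)_{v_i}/R_i\in[-1,1]\quad\text{for }h\in\cS_{t-1}.
\]
Let $\tilde\phi_i$ and $\lambda_i$ be the damped activation and its slope at $v_i$. Since $u_t=0$, we have $m^{(t)}_{i,v_i}=\lambda_iR_i$. For $\sigma\in(0,1]$, define the $1$-Lipschitz functions
\[
\psi_{i,\sigma}(y)=\frac{\tilde\phi_i(\sigma R_iy)}{\sigma\lambda_iR_i}.
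\]
We have $m_iy_i(h)=c_i'^\top h_i$ for a nonnegative vector $c_i'$ with $c_i'^\top m^{(t-1)}_i=m_i$. Contraction therefore gives, for each fixed $\sigma$ and each fixed sign,
\begin{equation}\label{eq:peel}
\E F\Big(\sup_{h\in\cS_{t-1}}\pm\sum_i\xi_im_i\psi_{i,\sigma}(y_i(h))\Big)\le\Gamma_{t-1}.
\end{equation}

\paragraph{Case (c).}
Take $F(x)=x$. Each channel of layer $t$ has the form $\tilde\phi(s_tP^{(t)}h)$ with $h\in\cS_{t-1}$, where $\tilde\phi$ acts at each node through that node's damped activation. By oddness, the set of these tuples is symmetric, so its convex hull contains $\cS_t$. Thus \eqref{eq:peel} with $\sigma=1$ gives $\Gamma_t\le\Gamma_{t-1}$. Finally, $\Gamma_0\le\|m\|$ by Jensen's inequality.

\paragraph{Case (b).}
Take $F(x)=e^{\tau x}$ with $\tau>0$. Let $\sigma_j$ be the norm of the $j$-th column of $W^{(t)}/s_t$. If $\|e\|\le1$, then $\sum_j|e_j|\sigma_j\le1$. Hence $\cS_t$ lies in the convex hull of the tuples
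\[
\pm\,\sigma^{-1}\tilde\phi(\sigma s_tP^{(t)}h),\qquad h\in\cS_{t-1},\quad\sigma\in(0,1].
\]
It remains to discretize $\sigma$. For the ReLU, $\psi_{i,\sigma}$ does not depend on $\sigma$. Otherwise it is odd, and by concavity $\psi_{i,\sigma}(y)\in[0,1]$ is nonincreasing in $\sigma$ for $y\in[0,1]$.

Let $q=LN$, and assign to $\sigma$ the pattern $(\lfloor q\psi_{i,\sigma}(k/q)\rfloor)_{i\le N,\,1\le k\le q}$. Each entry changes at most $q$ times as $\sigma$ increases. So there are at most $1+Nq^2$ patterns. If $\sigma$ and $\sigma'$ have the same pattern, then $|\psi_{i,\sigma}-\psi_{i,\sigma'}|\le2/q$ on $[-1,1]$. Replacing $\sigma$ by a representative of its pattern thus changes the sum in \eqref{eq:peel} by at most $2\sum_im_i/q\le2\|m\|/L$. Summing \eqref{eq:peel} over representatives and signs gives
\[
\Gamma_t\le2(1+Nq^2)\,e^{2\tau\|m\|/L}\,\Gamma_{t-1}.
\]
The bounded differences inequality gives $\Gamma_0\le\exp(\tau\|m\|+\tau^2\|m\|^2/2)$. By Jensen's inequality,
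\[
\E\sup_f\sum_i\xi_i\tilde f(X_i,G_i)\le\inf_{\tau>0}\frac{\log\Gamma_L}\tau\le\Big(3+\sqrt{2L\log(2+2Nq^2)}\Big)\|m\|.
\]
This proves the lemma. \qed

\subsection{Proof of the upper bound (Theorem~\ref{thm:upper})}\label{app:upper}

Let $\epsilon=K/\sqrt N$ and $\Lambda=\Lambda_\mu(\epsilon)$. If $\Lambda=0$, then $\Phi_G\equiv0$ almost surely. All networks then vanish by Lemma~\ref{lem:split}, and the loss class has zero Rademacher complexity.

Otherwise put $\tau=\Lambda/\epsilon^2$. Let $z(G)$ be the largest solution of $\bar\Phi_G(z)=\tau z^2$. It is at most $\tau^{-1/2}$, and it is positive unless $\Phi_G\equiv0$. Write $\E z(G)^2=c^2\epsilon^2$ with $c\ge0$, so that $\E\bar\Phi_G(z(G))=c^2\Lambda$. If $c>1$, then $z/c$ is feasible in \eqref{eq:Lambda}. By concavity its value is at least $c\Lambda$, a contradiction. Hence
\begin{equation}\label{eq:budget}
\E z(G)^2\le\epsilon^2,\qquad\E\bar\Phi_G(z(G))\le\Lambda.
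\end{equation}

Fix the sample and write $z_i=z(G_i)$. There are two kinds of examples.
\begin{itemize}[leftmargin=15pt]
\item If $\bar\Phi_{G_i}(z_i)=\min\{1,\Phi_{G_i}(1)\}$, replace the output of $f$ by zero.
\item Otherwise $z_i>0$ and $\bar\Phi_{G_i}(z_i)=\Phi_{G_i}(z_i)$. Replace $f$ by the network damped at $z_i$. By concavity, $\Phi'_{G_i}(z_i)\le\Phi_{G_i}(z_i)/z_i=\tau z_i$.
\end{itemize}
By Lemma~\ref{lem:split}, either replacement changes the loss by at most $\bar\Phi_{G_i}(z_i)$. Examples of the first kind then have a loss that does not depend on $f$. Apply contraction and Lemma~\ref{lem:damped} to the others. The set $T$ of loss vectors satisfies
\begin{equation}\label{eq:radloss}
\Rad(T)\le\frac1N\sum_i\bar\Phi_{G_i}(z_i)+\frac{K\tau}N\Big(\sum_iz_i^2\Big)^{1/2}.
\end{equation}
By \eqref{eq:budget} and Jensen's inequality, $\E\Rad(T)\le\Lambda+\tau\epsilon^2=2\Lambda$. For a fixed sample, the same argument with $\hat\mu$ in place of $\mu$ gives $\Rad(T)\le2\Lambda_{\hat\mu}(\epsilon)$. Both claims now follow from Fact~\ref{fact:standard}(iv). \qed

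\subsection{Proof of the exact formula (Theorem~\ref{thm:exact} and Corollary~\ref{cor:threshold})}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Let $z$ attain the maximum on the right-hand side. Take $X_i=\one e_i^\top$. For signs $\xi$, let $\zeta=\sum_i\xi_iz_ie_i$. By Fact~\ref{fact:extremal}, $f_\zeta(X_i,G_i)=\xi_i\Phi_{G_i}(z_i)$. Hence the left-hand side is at least the right-hand side.

For the converse, first suppose that all $u_t$ are zero. Let $m_i=\Phi'_{G_i}(z_i)\ge0$. Optimality of $z$ gives $\langle m,z'-z\rangle\le0$ for every feasible $z'$, and so $\langle m,z\rangle=\|m\|$. For any features, Lemmas~\ref{lem:split} and~\ref{lem:damped} give
\[
\E\sup_f\sum_i\xi_if(X_i,G_i)\le\sum_i\big(\Phi_{G_i}(z_i)-z_im_i\big)+\|m\|=\sum_i\Phi_{G_i}(z_i).
\]

Now suppose that all graphs equal $G$. By concavity and monotonicity, the right-hand side is $\Phi_G(N^{-1/2})$. Let $T^{(t)}_v\subset\R^N$ consist of the vectors $((H^{(t)}_ie)_v)_{i\le N}$. Here the weights range over $\cH_1$, and $e$ ranges over the Euclidean ball for $t=0$ and the $\ell_1$ ball for $t\ge1$. These sets are symmetric, and $\Rad(T^{(0)}_v)\le N^{-1/2}$. By oddness, $T^{(t)}_v$ lies in the convex hull of
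\[
\phi_t\circ\Big(u_tT^{(0)}_v+s_t\sum_{v'}P^{(t)}_{vv'}T^{(t-1)}_{v'}\Big),
\]
where the sums are Minkowski sums. The functional $\Rad$ is additive under such sums and unchanged by convex hulls. By \eqref{eq:concave} and induction, $\Rad(T^{(t)}_v)\le a^{(t)}_v$ for the cascade with seed $N^{-1/2}$. The output vectors lie in $s_l\sum_v\pi_vT^{(L)}_v$, which gives the upper bound.

A sample shattered with margin $\gamma$ has Rademacher complexity at least $\gamma$. Conversely, the construction above shatters $N$ inputs with margin $\Phi_G(N^{-1/2})$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
The first claim follows from $\Phi_G(z)\le z(s\|P\|)^L$. For the second, let $q\ge0$ be a Perron vector of $P$ with largest entry one. Choose $\kappa>1$ and $\delta>0$ such that $\tanh(s\|P\|x)\ge\kappa x$ on $[0,\delta]$. If $a^{(t-1)}\ge xq$ with $0\le x\le\delta$, then $a^{(t)}\ge\kappa xq$. Hence $a^{(t)}\ge\min\{\delta,\kappa^tN^{-1/2}\}q$ for all $t$. The lower limit of $\Phi_G(N^{-1/2})$ is therefore at least $\delta\,\one^\top q/n$.
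\end{proof}

\subsection{Proof of the lower bound (Theorem~\ref{thm:lower})}\label{app:lower}

Let $z(\cdot)$ be feasible in \eqref{eq:Lambda} for $\epsilon=N^{-1/2}$. Put $z'=\min\{1,\max\{z,\epsilon\}\}$. Then $\bar\Phi_G(z')\ge\bar\Phi_G(z)$ and $\E z'^2\le2/N$. Say that $G$ has \emph{level} $k$ if $2^{-k-1}<z'(G)\le2^{-k}$. The levels satisfy $0\le k\le\log_2\sqrt N$. Let $p_k$ be the probability of level $k$.

Reserve $\lceil2Np_k\rceil$ feature coordinates for level $k$. This uses at most $2N+1+\log_2\sqrt N\le3N$ coordinates. Let $k_j$ be the level of coordinate $j$. To generate an input, draw $G\sim\mu$, draw $J$ uniformly from the coordinates of its level, and set $X=\one e_J^\top$. Each value of $J$ has probability at most $1/(2N)$.

For bits $\chi_j\in\{0,1\}$, put $\zeta_j=\chi_j2^{-k_j}/5$, and set the unused coordinates to zero. Then
\[
25\|\zeta\|^2\le\sum_k4^{-k}(2Np_k+1)\le8N\,\E z'^2+\frac43<25.
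\]
Label the data with $f^*=f_\zeta$. By Fact~\ref{fact:extremal}, the label is $y=\chi_JV$, where $V=\Phi_G(2^{-k_J}/5)$. By concavity, $\min\{1,V\}\ge\bar\Phi_G(z(G))/5$.

Draw the bits independently and uniformly. Condition on the test input. With probability at least $1/2$, its coordinate $J$ does not occur in the training sample. On that event, $\chi_J$ is uniform and independent of the prediction $\hat y$. Since $\ell(\hat y,0)+\ell(\hat y,V)\ge\min\{1,V\}$, the conditional expected loss is at least $\min\{1,V\}/2$. The risk averaged over the bits is therefore at least $\E\bar\Phi_G(z(G))/20$. Some choice of bits attains at least this average. Taking the supremum over $z(\cdot)$ completes the proof. \qed

\subsection{Proof for low-dimensional features (Proposition~\ref{prop:lowdim})}\label{app:lowdim}

Let $z=d_0^{-1/2}\le1$, so that $\bar\Phi_G(z)=\min\{1,\Phi_G(z)\}$.

For the lower bound, let $X=\one e_J^\top$ with $J$ uniform, and let $y$ be an independent sign. Use the loss $\frac12(1-y\min\{1,\max\{\hat y,0\}\})$. Every network has risk $1/2$. Let $S_j$ be the sum of the training labels with $J=j$. Choose $\zeta_j=z$ if $S_j>0$, and $\zeta_j=0$ otherwise. The gap of $f_\zeta$ is $\bar\Phi_G(z)\sum_j\max\{S_j,0\}/(2N)$. With $\nu=N/d_0\ge1$, we have $\E S_j^2=\nu$ and $\E S_j^4\le4\nu^2$. H\"older's inequality gives $\E|S_j|\ge\sqrt\nu/2$. By symmetry of $S_j$, the expected gap is at least $Q/8$.

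For the upper bound, let $\eta=1/(lN(1+M))$. By a volume argument, the class has a subset of size at most $(3/\eta)^p$ that approximates every $W^{(t)}$ within $\eta s_t$ and every $U^{(t)}$ within $\eta u_t$ in spectral norm. Let $M^{(t)}$ be the vector $m^{(t)}$ of \eqref{eq:mb} with all slopes equal to one. It bounds the row norms of both $H^{(t)}$ and $\tilde H^{(t)}$. By induction, the approximation changes row $v$ of either matrix by at most $t\eta M^{(t)}_v$. So it changes both $f$ and $\tilde f$ by at most $l\eta M\le1/N$.

Suppose that $\Phi_G(z)\le1$. Remove the loss by contraction, and write $f=\tilde f+(f-\tilde f)$ with damping at $z$. By Lemma~\ref{lem:damped}, the first part has Rademacher complexity at most $K\Phi_G'(z)/\sqrt N\le KQ$. The second part is bounded by $\Phi_G(z)$. By Fact~\ref{fact:standard}(iii), its complexity is at most $\Phi_G(z)\sqrt{2p\log(3/\eta)/N}+2/N$. If $\Phi_G(z)>1$, apply Fact~\ref{fact:standard}(iii) directly to the losses, which are bounded by $1=\bar\Phi_G(z)$. Symmetrization finishes the proof in both cases. \qed

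\subsection{Proofs for sparse graphs (Theorems~\ref{thm:tight} and~\ref{thm:power})}\label{app:sparse}

Here the constants in $\lesssim$ and $\asymp$ may depend on the architecture, the norm bounds and the degree law. They do not depend on the graph or on $N$. Note that $K=O(\log(2N))$.

\begin{fact}\label{fact:walks}
In the setting of Section~\ref{sec:sparse}, for $0\le z\le1$,
\[
\bar\Phi_G(z)\asymp\sum_v\pi_v\min\{1,zw_L(v)\}\ \text{ for tanh},\qquad
\bar\Phi_G(z)=\min\Big\{1,z\prod_ts_t\sum_v\pi_vw_L(v)\Big\}\ \text{ for ReLU}.
\]
\end{fact}
\begin{proof}
The ReLU cascade is linear. For tanh, we have $\omega_t\tanh(s_tx/\omega_t)\asymp\min\{1,x\}$ for $x\ge0$. Also, $\min\{1,\sum_j\min\{1,x_j\}\}=\min\{1,\sum_jx_j\}$ for nonnegative $x_j$. By induction, $a^{(t)}_v\asymp\min\{1,zw_t(v)\}$.
\end{proof}

Seeds larger than one never help in \eqref{eq:Lambda}, so this fact determines $\Lambda_\mu$ up to constants.

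\begin{proof}[Proof of Theorem~\ref{thm:tight}]
Let $w$ be $w_L(v)$ with $v\sim\pi$ for tanh, and $\sum_v\pi_vw_L(v)$ for ReLU. For $\epsilon\le1$ and $T>0$, Fact~\ref{fact:walks} gives
\[
\Pr(w\ge1/\epsilon)\lesssim\Lambda_\mu(\epsilon)\lesssim\Pr(w>T)+T\epsilon.
\]
Since $K/\sqrt N\to0$, Theorems~\ref{thm:upper} and~\ref{thm:lower} show that $\sup_\mu\cG_N(\mu)\to0$ if and only if $\sup_\mu\Pr(w>T)\to0$ as $T\to\infty$.

Every walk of positive length can be extended, so $w_1(v)\le\dots\le w_L(v)$. It follows that $|B_L(v)|\le1+Lw_L(v)$. Also $w_L(v)\le|B_L(v)|^L$. Hence the conditions on $w_L(v)$ and on $|B_L(v)|$ are equivalent.
\end{proof}

\begin{lemma}\label{lem:tail}
Let $w$ be the number of walks of length $L$ from the root of the limiting tree. Then $\E w^q<\infty$ for $0<q<\alpha_L$, and $\Pr(w\ge T)\gtrsim T^{-\alpha_L}$ for $T\ge1$.
\end{lemma}
\begin{proof}
Put $\theta=\beta-2$, so that $\Pr(D^*\ge T)\asymp T^{-\theta}$. Let $Z_j$ be the size of generation $j$. Let $\Delta_j$ be the largest number of children of a node in that generation, with $\Delta_j=0$ if it is empty. We first show that
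\begin{equation}\label{eq:gen}
\E Z_{j+1}^q<\infty\ \text{ for }0<q<\nu_j,\qquad\Pr(\Delta_j\ge T)\gtrsim T^{-\nu_j}.
\end{equation}
For $j=0$, both claims follow from the assumption on $D$. Let $j\ge1$.

If $\theta>1$ and $1\le q<\theta$, Minkowski's inequality gives $\E[Z_{j+1}^q\mid Z_j]\le Z_j^q\,\E(D^*)^q$. If $\theta\le1$ and $0<q<\theta$, subadditivity gives $\E[Z_{j+1}^q\mid Z_j]\le Z_j\,\E(D^*)^q$. In the second case, Jensen's inequality bounds $\E Z_{j+1}^{q^j}$ by a constant times $\E Z_j^{q^{j-1}}$, and $\E Z_1<\infty$. Induction proves the moment claim in both cases.

Generation $j$ is nonempty with positive probability, so $\Pr(\Delta_j\ge T)\gtrsim T^{-\theta}$. This proves the tail claim when $\theta\ge1$ or $j=1$. Otherwise, note that $\Delta_{j-1}\ge T^\theta$ implies $Z_j\ge T^\theta$. Given this event, $\Delta_j\ge T$ with probability bounded away from zero. Hence $\Pr(\Delta_j\ge T)\gtrsim\Pr(\Delta_{j-1}\ge T^\theta)\gtrsim T^{-\theta^j}$, which proves \eqref{eq:gen}.

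Put $k_j=\lceil(L-j)/2\rceil$ for $0\le j<L$. A walk can descend to a node of generation $j$ and then alternate between that node and its children. Thus $w\ge\Delta_j^{k_j}$, and the tail bound follows from \eqref{eq:gen}.

For the moments, consider the subtree traced by a walk. Suppose that it has height $j+1$ and $k$ leaves, not counting the root. It has at least $j+k$ edges. Each edge is crossed at least twice, except for the at most $j+1$ edges between the root and the endpoint. Hence $L\ge j+2k-1$, that is, $k\le k_j$. The subtree is determined by its leaves, and it carries at most $(L+1)^L$ walks. Therefore
\[
w\le(L+1)^L\sum_{j=0}^{L-1}(Z_1+\dots+Z_{j+1})^{k_j}.
\]
Since $\nu_j$ is nonincreasing in $j$, \eqref{eq:gen} gives $\E w^q<\infty$ for $q<\alpha_L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:power}]
Write $\alpha=\alpha_L$ and $\epsilon=N^{-1/2}$. By \eqref{eq:sandwich} and $K=N^{o(1)}$, it suffices to estimate $\Lambda_{\mu_n}(\epsilon)$ as $n\to\infty$. The count $w_L(v)$ depends only on the $L$-neighborhood of $v$, so local convergence applies to it.

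\emph{Mean pooling.} Let $S_n(z)=\frac1n\sum_v\min\{1,zw_L(v)\}$. By concavity, $S_n(z)\le(1+z/\epsilon)S_n(\epsilon)$. Fact~\ref{fact:walks} and the Cauchy--Schwarz inequality give
\[
\E S_n(\epsilon)\lesssim\Lambda_{\mu_n}(\epsilon)\lesssim\big(\E S_n(\epsilon)^2\big)^{1/2}.
\]
Both outer expressions converge to $\E\min\{1,\epsilon w\}$. By Lemma~\ref{lem:tail}, this limit is at least a constant times $\max\{\epsilon,\epsilon^\alpha\}$. It is at most $\epsilon^q\E w^q$ for every $0<q<\min\{1,\alpha\}$. So it equals $\epsilon^{\min\{1,\alpha\}+o(1)}$.

\emph{Root prediction.} Let $w^{(n)}$ be the walk count at the random root of $G_n$. Fix $0<q<\min\{2,\alpha\}$ and put $p=2q/(2+q)<1$. For every $T>0$,
\[
\min\{1,zw^{(n)}\}\le\big(z\min\{w^{(n)},T\}\big)^p+\mathbf 1\{w^{(n)}>T\}.
\]
Apply H\"older's inequality, using $p/2+p/q=1$. Let $n\to\infty$ and then $T\to\infty$. This gives
\[
\limsup_n\Lambda_{\mu_n}(\epsilon)\lesssim\epsilon^{2q/(2+q)}(\E w^q)^{p/q}.
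\]
For the lower bound, take $T=\epsilon^{-2/(2+\alpha)}$ and $p_n=\Pr(w^{(n)}\ge T)$. By Lemma~\ref{lem:tail}, $\lim_np_n\gtrsim T^{-\alpha}$. Use the seed $\min\{1/T,\epsilon/\sqrt{p_n}\}$ on the event $w^{(n)}\ge T$, and zero elsewhere. This choice is feasible, so
\[
\liminf_n\Lambda_{\mu_n}(\epsilon)\gtrsim\lim_n\min\{p_n,\epsilon T\sqrt{p_n}\}\gtrsim T^{-\alpha}=\epsilon^{2\alpha/(2+\alpha)}.
\]
The constant seed $\epsilon$ also gives a lower bound of order $\epsilon$. Letting $q$ increase to $\min\{2,\alpha\}$ shows that the exponents match.

\emph{ReLU networks.} If $\alpha<1$, then $\E w=\infty$ by Lemma~\ref{lem:tail}. For each $T$, the average of $\min\{w_L(v),T\}$ converges in probability to $\E\min\{w,T\}$. Hence $\frac1n\sum_vw_L(v)\to\infty$ in probability. By Fact~\ref{fact:walks}, $\Lambda_{\mu_n}(\epsilon)\to1$, and Theorem~\ref{thm:lower} completes the proof.
\end{proof}

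\end{document}
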